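# Worst case optimal estimators of growth rate with bounded regret for compound Poisson and Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lévy process $X$ with jumps in $(0,1]$ is observed up to a stopping time $T$, and $\mu=\mathbb EX(1)$ is to be estimated with relative precision $\varepsilon$ and guaranteed confidence $1-\alpha$. Niemiro (2019) gave an estimator whose worst case cost $\mu\mathbb ET$ is asymptotically optimal as $\varepsilon,\alpha\to0$. For all $\varepsilon\in(0,1)$ and $\alpha\le1/4$ we construct an estimator whose worst case cost equals the minimax value $V$ exactly, and which also adapts to the unknown jump law. If $\theta=\operatorname{Var}X(1)/\mu$, its cost is at most $\theta V$ plus a term that stays bounded as $\varepsilon\to0$. No estimator has worst case cost below $\theta V$ on the processes with a given $\theta$.

*Keywords:* Lévy processes, relative error, sequential estimation, minimax procedure, bounded regret.

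## 1. Introduction

Let $X(t)$ be the total of the claims paid by an insurer up to time $t$, modelled as a compound Poisson process. More generally, let $X$ be a pure jump Lévy process. We assume that the jumps lie in $(0,1]$ and estimate the growth rate $\mu=\mathbb EX(1)$. A sequential procedure $(T,\hat\mu)$ is an *$\varepsilon$-$\alpha$-approximation* if $\mathbb P(|\hat\mu-\mu|<\mu\varepsilon)\ge1-\alpha$ for every such process. Its cost is $\mu\mathbb ET$.

Niemiro (2019, Theorems 3.2 and 4.1), extending Gajek et al. (2013), gave upper and lower bounds on the optimal worst case cost. Both are equivalent to $2\varepsilon^{-2}\log\alpha^{-1}$ as $\varepsilon,\alpha\to0$. They do not match for fixed $\alpha$: for $\varepsilon=0.1$ and $\alpha=0.01$ they are about $1205$ and $338$. Moreover, his estimator costs essentially the same for every jump law. The central limit theorem suggests a cost proportional to
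$$\theta=\operatorname{Var}X(1)/\mu\in(0,1].$$

We remove both losses with one estimator. The minimax cost $V=V(\varepsilon,\alpha)$ is given explicitly in Section 2; in the above example it lies between $659.4$ and $660$. Our main result, Theorem 3.3, gives for every $\varepsilon\in(0,1)$ and $\alpha\le1/4$ an $\varepsilon$-$\alpha$-approximation such that, for every process,
$$\mu\mathbb ET\le\theta V+(1-\theta)\min\left\{V,\ \frac{C\log\alpha^{-1}}{\varepsilon},\ \frac{C\log^2\alpha^{-1}}{\theta^2}\right\},\tag{1.1}$$
where $C$ is an absolute constant. The three terms of the minimum have the following meaning.

- The cost never exceeds $V$, so adaptation is free in the worst case.
- The cost is at most $(\theta+O(\varepsilon))V$, uniformly in $\alpha$ and in the process.
- For fixed $\alpha$ and $X$, the regret $\mu\mathbb ET-\theta V$ is bounded above as $\varepsilon\to0$. Thus, with $z$ the upper $\alpha/2$ normal quantile,
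$$\mathbb ET\le \frac{z^2\operatorname{Var}X(1)}{\mu^2\varepsilon^2}+O(1).$$

Section 4 shows that the term $\theta V$ cannot be reduced, and that the order $\varepsilon^{-1}\log\alpha^{-1}$ is necessary for small $\theta$.

Observing a Poisson process until its $n$th event, to control relative error, goes back to Girshick et al. (1955). Huber (2017) used thinning to apply this idea to bounded variables. The best multiplier for a given $n$ appears in Mendo and Hernando (2010); see also Feng et al. (2018). Our benchmark $V$ is the cost of this known scheme with $n$ randomized, and its minimaxity follows by a classical Bayes argument, as in Dvoretzky et al. (1953).

The rules of Dagum et al. (2000), Mnih et al. (2008) and Kuchibhotla and Zheng (2021) adapt to the variance of bounded variables, but lose constant factors. The two-stage Bernoulli estimator of Huber (2022) divides $\alpha$ between its stages, and so pays for adaptation in the worst case. Bounded regret with guaranteed confidence is classical for normal observations (Simons, 1968), and our three stages follow the idea of triple sampling (Hall, 1981). What is new here is bounded regret with guaranteed confidence over a nonparametric class, attained together with exact minimaxity.

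## 2. Statement of the problem

Let $X$ be the sum of its jumps, with Lévy measure $\nu$ on $(0,1]$. Put
$$\mu=\int x\,\nu(dx)\in(0,\infty),\qquad\theta=\frac1\mu\int x^2\,\nu(dx),\qquad\gamma=1-\theta.$$
A procedure consists of an almost surely finite stopping time $T$ and an estimator $\hat\mu$ determined at time $T$. It may use auxiliary random numbers independent of $X$. We require
$$\mathbb P(|\hat\mu-\mu|<\mu\varepsilon)\ge1-\alpha\quad\text{for every }\nu.\tag{2.1}$$

To define the benchmark, let
$$a=\frac{1-\varepsilon}{\varepsilon}\operatorname{artanh}\varepsilon,\qquad b=\frac{1+\varepsilon}{\varepsilon}\operatorname{artanh}\varepsilon,\qquad\kappa=a-1-\log a=b-1-\log b.$$
Then $a=1-\varepsilon+O(\varepsilon^2)$, $b=1+\varepsilon+O(\varepsilon^2)$ and $2\kappa=\varepsilon^2+O(\varepsilon^4)$. Let $G_s$ have the gamma law with shape $s$ and rate $1$, and put
$$p(s)=\mathbb P\big(G_s\notin(as,bs)\big),\qquad p(0)=1.$$
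Let $\bar p$ be the piecewise linear function that agrees with $p$ at the integers. We define $V$ by
$$\bar p(V)=\alpha.$$
By Lemma 3.1 below, this equation has a unique solution. We write $\bar\Phi$ for the standard normal tail, so that $2\bar\Phi(z)=\alpha$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ in Section 3 are also absolute.

## 3. Construction of an adaptive $\varepsilon$-$\alpha$-approximation

### 3.1. Auxiliary results

**Lemma 3.1.** *The function $p$ is continuous, convex and strictly decreasing on $[0,\infty)$. Moreover,*
$$2\bar\Phi\big(\sqrt{2\kappa s}\big)\le p(s)\le2\bar\Phi\big(\sqrt{2\kappa(s-1/4)}\big),\tag{3.1}$$
*where the upper bound requires $s>1/4$, and $-(\log p)'(s)\ge\kappa-1/(6s^2)$ for $s\ge1$.*

**Proof.** Let $U=G_s/s-1-\log(G_s/s)$, so that $p(s)=\mathbb P(U\ge\kappa)$. The density of $\log(G_s/s)$ is proportional to $\exp\{-s(e^v-1-v)\}$. If the interval $\{v:e^v-1-v<u\}$ has length $2x$, its endpoints satisfy $e^{v}=xe^{\pm x}/\sinh x$. Hence
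$$u=H(x):=x\coth x-1+\log(\sinh x/x).$$
So $U$ has density proportional to $e^{-su}w(u)$, where $w(H(x))=1/H'(x)$.

The Langevin function $L(x)=\coth x-1/x$ increases from $0$ to $1$ and is concave (concavity is Lazarević's inequality $\sinh^3x>x^3\cosh x$). Differentiation gives
$$L'=1-L^2-\frac{2L}x,\qquad H'=x(1-L^2),\qquad H''=L'+\frac{2L}x\Big(\frac x{\sinh x}\Big)^2 .$$
With $\omega=2L/H'$, it follows that
$$\frac d{du}\log\big(\sqrt u\,w(u)\big)=\frac1{2H}-\frac{H''}{H'^2}=\frac1{2H}-\frac1{xH'}+\omega(1-\omega).$$
Since $H''$ decreases, $H'^2=2\int_0^xH'H''\ge2HH''$. Since $H'/x$ decreases, $2H\ge xH'$. The displayed derivative therefore lies in $[0,1/4]$. Thus $U$ lies, in likelihood ratio order, between the gamma laws with shape $1/2$ and rates $s$ and $s-1/4$. This proves (3.1), and hence continuity at $0$.

Next,
$$-(\log p)'(s)=\mathbb E(U\mid U\ge\kappa)-\mathbb EU>0.$$
The function $\sqrt v\,w(\kappa+v)$ increases, so $\mathbb E(U\mid U\ge\kappa)\ge\kappa+1/(2s)$. Also $\mathbb EU\le1/(2s-1/2)$. These two bounds give the last assertion.

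For convexity, put $f(v)=(1+L(v/2))/2$. Binet's formula gives
$$\mathbb EU=\log s-\frac{\Gamma'(s)}{\Gamma(s)}=\int_0^\infty e^{-sv}f(v)\,dv,\qquad\operatorname{Var}U=\int_0^\infty e^{-sv}vf(v)\,dv.$$
As $f$ increases and $0<f<1$, we have $(f*f)(v)<vf(v)$. Thus $(\mathbb EU)^2<\operatorname{Var}U$. The function $(u-\mathbb EU)^2-\operatorname{Var}U$ therefore changes sign once on $(0,\infty)$, from minus to plus, and it has mean zero under the law of $U$. Its integral over $\{U\ge\kappa\}$, which is $p''(s)$, is positive. ∎

Since $p\le\bar p$, inequality (3.1) locates $V$.

**Corollary 3.1.** *For all $\varepsilon,\alpha\in(0,1)$,*
$$\frac{z^2}{2\kappa}\le V\le\Big\lceil\frac{z^2}{2\kappa}+\frac14\Big\rceil.$$

We now thin the process twice. Attach an independent uniform number from $(0,1)$ to each jump. A jump of size $x$ is *counted* if its number is at most $x$, and *flagged* if its number is at most $x^2$. The times $\tau_1<\tau_2<\cdots$ of the counted jumps form a Poisson process of intensity $\mu$. Each counted jump is flagged with probability $\theta$, independently of the others and of these times. Let $F_i$ be the number of flags among the first $i$ counted jumps.

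Since $\mu\tau_n$ has the law of $G_n$ and $(1+\varepsilon)a=(1-\varepsilon)b$, the procedure
$$T=\tau_n,\qquad\hat\mu=(1+\varepsilon)a\,n/\tau_n\tag{3.2}$$
has error probability $p(n)$ and cost $n$ for every $\nu$. For $n=0$ it stops at once and returns $0$. We will lower the cost of (3.2) without raising its error probability.

All our procedures commute with changes of the time unit, so **in the proofs of this section we take $\mu=1$**. Then $q(dx)=x\nu(dx)$ is a probability measure with mean $\theta$. For $\lambda=1+\delta$ and $\tau_0=0$ put
$$W_i=\tau_i-\tau_{i-1}-\lambda\big(X(\tau_i)-X(\tau_{i-1})\big).$$
The pairs formed by $W_i$ and the $i$th flag indicator are i.i.d. Let $\psi_1(u)$ and $\psi_0(u)$ be the integrals of $e^{uW_1}$ over the events that the first counted jump is flagged and unflagged, respectively. The uncounted jumps form an independent process with Lévy measure $(1-x)\nu(dx)$. Hence, for $|\operatorname{Re}u|\le c$,
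$$\psi_1(u)=\frac{\int xe^{-\lambda ux}q(dx)}{D(u)},\qquad\psi_0(u)=\frac{\int(1-x)e^{-\lambda ux}q(dx)}{D(u)},\tag{3.3}$$
where
$$D(u)=1-u+\int(1-e^{-\lambda ux})\frac{1-x}x\,q(dx).$$
Put $\phi=\psi_0+\psi_1$ and $h_v(u)=-\lambda u-v^{-1}\log(1-vu)$. For small $|u|$ put
$$\Lambda=\log\phi,\qquad\tilde\theta=\psi_1/\phi,\qquad\tilde\gamma=1-\tilde\theta.$$

**Lemma 3.2.** *There are real numbers $\beta_1,\beta_2=O(\gamma\theta)$, depending only on $\nu$, such that for $|\delta|\le1/2$ and complex $|u|\le c$,*
$$\Lambda(u)=h_\theta(u)+\tfrac12\gamma\delta^2u^2+\beta_1u^3+O\big(\gamma|u|^3(\theta|u|+|\delta|)\big),$$
$$\tilde\theta(u)=\theta+\beta_2\lambda u+O(\gamma\theta|u|^2),\qquad\operatorname{Im}\tilde\theta(u)=O(\gamma\theta|\operatorname{Im}u|).$$

**Proof.** Expanding (3.3) at $u=0$ gives $\Lambda'(0)=-\delta$ and $\Lambda''(0)=\lambda^2\theta\gamma+(1-\lambda\gamma)^2=\theta+\gamma\delta^2$. Hence
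$$\Lambda-h_\theta-\tfrac12\gamma\delta^2u^2=u^3\Psi(u,\delta),$$
with $\Psi$ analytic on a fixed complex polydisc $|u|\le c$, $|\delta|\le1$.

On this polydisc $\int e^{-\lambda ux}dq=e^{-\lambda u}+O(\gamma|u|)$ and $D=1-u+O(\gamma|u|)$. So both $\Lambda$ and $h_\theta$ equal $h_1+O(\gamma)$, and $\Psi=O(\gamma)$ by the maximum principle. When $\delta=0$, both $\int e^{-ux}dq$ and $D$ equal $1+O(\theta|u|)$, and $h_\theta=O(\theta)$. Thus $\Psi(u,0)=O(\min(\gamma,\theta))=O(\gamma\theta)$. Cauchy's estimates give the first formula, with $\beta_1=\Psi(0,0)$.

For the other two, write $\tilde\theta-\theta=\operatorname{Cov}_q(x,e^{-\lambda ux})/\int e^{-\lambda ux}dq$. This is an analytic function of $\lambda u$, real on the real axis and zero at $0$. In a fixed disc it is $O(\operatorname{Var}_qx)=O(\gamma\theta)$. Apply Cauchy's estimates again. ∎

We also use the maximal form of Chernoff's bound. If the $\xi_i$ are i.i.d. with $\mathbb Ee^{\xi_1}\le1$, then Ville's inequality for nonnegative martingales gives
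$$\mathbb P(\xi_1+\dots+\xi_i\ge0\text{ for some }i\ge k)\le(\mathbb Ee^{\xi_1})^k.\tag{3.4}$$
From now on $c_\eta$ denotes positive constants depending only on $\eta\in(0,1/8]$.

**Lemma 3.3.** *If $\theta k$ exceeds a constant depending only on $\eta$, then*
$$\mathbb P\big(|F_i-\theta i|\ge\eta\theta i/2\text{ for some }i\ge k\big)\le\gamma^2e^{-c_\eta\theta k}.$$

**Proof.** By (3.4), each one-sided probability is at most $e^{-kI}$, where $I$ is the Bernoulli Kullback–Leibler divergence of $\theta(1\pm\eta/2)$ from $\theta$. We always have $I\ge\eta^2\theta/12$. If $\gamma$ is small in terms of $\eta$, the upper deviation is impossible, and for the lower one $I\ge(\eta/2)\log\gamma^{-1}-\log2$. Hence $I\ge c_\eta\log\gamma^{-1}$ in all cases. The probability is thus at most $2\gamma^{c_\eta k}$. Since $\gamma\le e^{-\theta}$, the claim follows. ∎

### 3.2. The three-stage estimator

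We use absolute constants chosen in this order: $\eta$ small, $y_0$ small, $B$ large, $A$ large, $\varepsilon_0$ small. The constants $C,c$ do not depend on these choices. Let $\varepsilon\le\varepsilon_0$ and let $n$ be an integer with
$$\ell:=n\varepsilon^2\ge1.$$
Define the safety margin
$$\sigma(v)=A\min\{\ell/\varepsilon,\ \ell^2/v^2\},$$
and note that $\ell/\varepsilon=\varepsilon n$. The procedure is as follows.

1. Observe $m_1=\min\{i\ge\varepsilon n:i^2\ge\eta nF_i\}$ counted jumps. Put $\hat\theta=m_1/(\eta n)$.
2. Put $d=\lceil n/m_1\rceil$ and $m_2=\lfloor(n-\sigma(\hat\theta))/d\rfloor$. Observe $m_2$ further counted jumps. Let $J$ be the number of them that are unflagged, and put $K'=n-dJ$.
3. Put $K=\max\{K',m_1+m_2\}$ and
$$T=\tau_K,\qquad\hat\mu=(1+\varepsilon)a\,X(T)/T.\tag{3.5}$$

Thus we plan to count $n$ jumps, and each unflagged jump in the second stage shortens the plan by $d$. For a Poisson process with unit jumps, (3.5) coincides with (3.2).

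We record some elementary bounds. Since $F_i\le i$, we have $m_1\le\lceil\eta n\rceil\le n/4$ and $\hat\theta\le2$. Hence, if $A\ge4/\eta^2$,
$$d\le\min\{2/\varepsilon,\ 2/(\eta\hat\theta)\}\le\eta\sigma(\hat\theta).$$
With $r=n-dm_2$, this gives
$$\sigma(\hat\theta)\le r\le(1+\eta)\sigma(\hat\theta)\le n/2,\qquad m_1/4\le m_2\le m_1,\qquad r\le K'\le K\le n.\tag{3.6}$$
For integers $i\ge n\max(\varepsilon,\theta)$, the binomial bound $\mathbb P(F_i\ge x)\le(e\theta i/x)^x$ with $x=i^2/(\eta n)$ yields
$$\mathbb P(m_1>i)\le e^{-i^2/n}.\tag{3.7}$$

Put $\rho=\theta/\varepsilon$ and $S=n\theta^2=\ell\rho^2$, and define
$$\Omega_1=\{|\hat\theta-\theta|\le\eta\theta\},\qquad\Omega_2=\Omega_1\cap\{K'\ge n\theta/2\}.$$
On $\Omega_1$ we have $m_1+m_2\le4\eta n\theta$, so $K=K'$ on $\Omega_2$.

**Lemma 3.4.** *If $\rho>B$, then $\mathbb P(\Omega_1^c)\le\gamma^2e^{-c_\eta\ell\rho}$ and $\mathbb P(\Omega_1\setminus\Omega_2)\le\gamma^2e^{-c_\eta S}$.*

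**Proof.** If $\hat\theta<(1-\eta)\theta$, then $F_i<(1-\eta)\theta i$ at $i=m_1$. If $\hat\theta>(1+\eta)\theta$, then $i=m_1-1$ satisfies $i\ge(1+\eta/2)\eta n\theta\ge\varepsilon n$, so $F_i>(1+\eta/2)\theta i$. Lemma 3.3 with $k=\varepsilon n$ gives the first bound.

For the second, note that $K'\ge n(m_2-J)/m_2$. Given the first stage, $m_2-J$ is binomial with parameters $m_2$ and $\theta$. On $\Omega_1$ we have $m_2\ge\eta n\theta/8$, so Lemma 3.3 applies with $k=m_2$. ∎

**Theorem 3.1.** *Procedure (3.5) satisfies $\mu\mathbb ET\le n$ and*
$$\mu\mathbb ET\le n\theta+C'\gamma\min\{\ell/\varepsilon,\ \ell^2/\theta^2\},$$
*where $C'$ depends only on $\eta,B,A$.*

**Proof.** The index $K$ depends only on the flags, so $\mu\mathbb ET=\mathbb EK\le n$. Also $\mathbb EK'=n\theta+\gamma\mathbb Er$ and $r\le2A\varepsilon n$.

Suppose $\rho\le B$. Then $\gamma\ge1/2$, and the minimum in the statement equals $\varepsilon n$. By (3.7), $\mathbb Em_1\le(B+2)\varepsilon n$. The claim follows from $K\le K'+2m_1$.

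Suppose $\rho>B$. Then $1/\theta\le\sigma(\theta)$. Since $\varepsilon n=\ell\rho/\theta$ and $n\theta=\ell\rho^2/\theta$, Lemma 3.4 gives
$$\mathbb Er\le C\sigma(\theta)+2A\varepsilon n\,\mathbb P(\Omega_1^c)\le C'\sigma(\theta),\qquad n\theta\,\mathbb P(\Omega_2^c)\le C'\gamma/\theta.$$
Furthermore,
$$\mathbb E(K-K')\le2\lceil n\theta\rceil\,\mathbb P(\Omega_2^c)+2\,\mathbb E\big[m_1;\,m_1>\lceil n\theta\rceil\big].$$
The last term vanishes if $\theta\ge1/2$. Otherwise (3.7) bounds it by $Cn\theta e^{-S}\le C\gamma/\theta$. ∎

The next theorem is the main step. Its proof uses Cramér's tilting and Fourier inversion. Near the Poisson process every error term must carry the factor $\gamma$, because the available slack vanishes there. In addition, the leading errors of the two tails must cancel for a bounded margin to suffice.

**Theorem 3.2.** *For every $\nu$, procedure (3.5) satisfies $\mathbb P(|\hat\mu-\mu|\ge\mu\varepsilon)\le p(n)$.*

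**Proof.** If $\gamma=0$ there is equality, so assume $\gamma>0$. Put
$$Z_\lambda=T-\lambda X(T)=W_1+\dots+W_K.$$
The error event is $\{Z_a\le0\}\cup\{Z_b\ge0\}$. Below $\lambda\in\{a,b\}$, and $\pm$ is the sign of $\delta=\lambda-1$. We have $\varepsilon^2/3\le\kappa\le\varepsilon^2$. By Lemma 3.1,
$$p(n)\ge c\,\ell^{-1/2}e^{-\kappa n}\ge e^{-C\ell},\qquad p(s)\le p(n)e^{-\kappa(s-n)/2}\quad(s\ge n).\tag{3.8}$$

*Step 1: the case $\rho\le B$.* By (3.7), outside an event of probability at most $e^{-B^2\ell}$ we have $\hat\theta\le2B\varepsilon/\eta\le\sqrt\varepsilon$. In that case $K\ge\sigma(\hat\theta)=A\varepsilon n$.

For small real $u$, Lemma 3.2 gives $\Lambda(u)\le-\delta u+C(\theta+\varepsilon)u^2$. Taking $u$ to be a small absolute multiple of $\pm1/B$, we get $\Lambda(u)\le-c\varepsilon/B$. By (3.4), the error probability is at most
$$e^{-B^2\ell}+2e^{-cA\ell/B}.$$
By (3.8) this is at most $p(n)$ if $B$, and then $A$, are large. From now on $\rho>B$.

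*Step 2: the comparison variable.* Put
$$s=n+\gamma\sigma(\theta)/\theta,\qquad g=\kappa(s-n),\qquad\zeta=\gamma\ell/\rho.$$
The definition of $\sigma$ gives
$$\begin{aligned}&g\ge A\zeta/3&&\text{if }\theta^2\le\ell\varepsilon,\\&g\ge A\max(\zeta^2,\zeta/\rho)/3\ \text{ and }\ \zeta\le1&&\text{if }\theta^2>\ell\varepsilon.\end{aligned}\tag{3.9}$$
In both cases $g\ge A\zeta/(3\rho)$, so $\gamma\rho^{-2}\le\min(1,g)$. By (3.8),
$$p(s)\le p(n)-\tfrac13\,p(n)\min(1,g).$$

Call a quantity *negligible* if its modulus is at most $C\eta\,p(n)\min(1,g)$, once the constants after $\eta$ are suitably chosen. Since $\eta$ is small, it suffices to bound the error probability by $p(s)$ plus a negligible quantity. The following are negligible:
$$\eta\,p(n)ge^{-g/4},\qquad\frac{p(n)ge^{-g/4}}{\eta y_0A},\qquad\gamma\rho\,e^{-c_\eta\ell\rho}.\tag{3.10}$$
For the last one, use $p(n)\ge e^{-C\ell}$ and $\rho>B$. In particular, $\mathbb P(\Omega_2^c)$ is negligible.

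Let $Z^0_\lambda=\theta(G_s-\lambda s)$, and put
$$P_\lambda=\mathbb P(\pm Z_\lambda\ge0,\ \Omega_2),\qquad P^0_\lambda=\mathbb P(\pm Z^0_\lambda\ge0).$$
Then $P^0_a+P^0_b=p(s)$. We compare the transforms
$$M(u)=\mathbb E[e^{uZ_\lambda};\Omega_2],\qquad M_0(u)=\mathbb Ee^{uZ^0_\lambda}=e^{s\theta h_\theta(u)}$$
on the line $u=u_0+iy$, where
$$u_0=\frac{\delta}{\lambda\theta}=\pm\frac{1+O(\varepsilon)}\rho.$$
On this line
$$M_0(u)=e^{-\kappa s}\,e^{-is\lambda\theta y}(1-i\lambda\theta y)^{-s}.\tag{3.11}$$
Lemma 3.2 gives $\Lambda(u_0)=-\kappa/\theta+O(\theta|u_0|^3)<0$. Hence $|\phi(u)|\le\phi(u_0)\le1$.

*Step 3: the range $|y|\le y_0$.* We take $y_0\le\eta/2$ and $B$ so large that $|u_0|\le y_0$. Then $|u|\le2y_0\le\eta$. Since $|\delta|\le2\theta|u|$, Lemma 3.2 gives
$$\begin{gathered}\Lambda=h_\theta+\beta_1u^3+O(\gamma\theta|u|^4),\qquad\tilde\theta=\theta+\beta_2u+O(\gamma\theta|u|^2),\\ h_\theta=\theta(u^2/2-u_0u)+O(\theta|u|^3).\end{gathered}\tag{3.12}$$

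Let $\tilde{\mathbb P}$ be the complex product measure on the first $n$ flag indicators, with weights $\tilde\theta$ and $\tilde\gamma$. Let $\tilde{\mathbb E}$ denote integration against it. Summing over flag sequences $f_1,\dots,f_K$ stopped at $K$, we obtain
$$M(u)=\sum_{(f_1,\dots,f_K)\in\Omega_2}\ \prod_{i=1}^K\psi_{f_i}(u)=\tilde{\mathbb E}[\phi^{K'};\Omega_2].\tag{3.13}$$
The first equality holds for all $y$.

Fix a first stage in $\Omega_1$. Integrating $\phi^{K'}$ over all second stages gives $\phi^r(\tilde\gamma+\tilde\theta\phi^d)^{m_2}$. Here $d\le4/(\eta\theta)$ and $\Lambda=O(\theta|u|^2)$, so $d\Lambda=O(\eta)$. For small $w$ we have $\log(\tilde\gamma+\tilde\theta e^w)=\tilde\theta w+O(\gamma\theta|w|^2)$. The logarithm of this integral is therefore
$$(n\tilde\theta+r\tilde\gamma)\Lambda+O(\eta^{-1}\gamma S|u|^4).$$
By (3.12),
$$n\tilde\theta\Lambda=n\theta h_\theta+Q+O(\gamma S|u|^4),$$
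where
$$Q=n\theta\big[(\beta_1+\beta_2/2)u^3-\beta_2u_0u^2\big]=O(\gamma S|u|^3).$$
Also $r\tilde\gamma=\gamma\sigma(\theta)(1+O(\eta))$ by (3.6), and $\gamma\sigma(\theta)\theta\le3g\rho^2$. Thus
$$r\tilde\gamma\Lambda=\gamma\sigma(\theta)h_\theta+O(\eta g\rho^2|u|^2).$$
Since $n\theta+\gamma\sigma(\theta)=s\theta$, the integral over second stages equals $M_0e^{Q+R}$. Here $R$ depends on the first stage, and
$$|R|\le\bar R:=C\eta^{-1}\gamma S|u|^4+C\eta g\rho^2|u|^2.$$
Consequently,
$$M-M_0e^Q=M_0e^Q\Big(\tilde{\mathbb E}[e^R-1;\Omega_1]-\tilde{\mathbb P}(\Omega_1^c)\Big)-\tilde{\mathbb E}[\phi^{K'};\Omega_1\setminus\Omega_2].\tag{3.14}$$

All the integrands in (3.14) depend only on the first $j=\lfloor4\eta n\theta\rfloor$ indicators. Let $|\tilde{\mathbb P}|$ be the variation of the marginal of $\tilde{\mathbb P}$ on these coordinates. Lemma 3.2 gives $\operatorname{Re}\tilde\theta\ge\theta/2$ and $\operatorname{Re}\tilde\gamma\ge\gamma/2$, and hence
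$$|\tilde\theta|+|\tilde\gamma|\le1+\frac{(\operatorname{Im}\tilde\theta)^2}{\gamma\theta}\le1+C\theta y^2,$$
$$\frac{|\tilde\theta|^2}\theta+\frac{|\tilde\gamma|^2}\gamma=1+\frac{|\tilde\theta-\theta|^2}{\gamma\theta}\le1+C\theta|u|^2.$$
So $|\tilde{\mathbb P}|$ has total mass at most $e^{C\eta Sy^2}$. By the Cauchy–Schwarz inequality, $|\tilde{\mathbb P}|(E)\le\mathbb P(E)^{1/2}e^{C\eta S|u|^2}$ for every event $E$ on these coordinates.

Next we bound all the exponential factors by one envelope. By (3.11) and $s\theta^2\ge S+g\rho^2$,
$$|M_0|\le\exp\{-\kappa n-g-(S+g\rho^2)y^2/4\}.$$
Since $|u|\le\eta$,
$$|Q|+\bar R\le C\zeta+C\eta g+C\eta(S+g\rho^2)y^2.$$
By (3.9), $C\zeta\le C+g/4$ for large $A$. Therefore
$$|M_0|\,e^{|Q|+\bar R+C\eta Sy^2}\le C\mathcal E(y),\qquad\mathcal E(y):=e^{-\kappa n-g/4-Sy^2/8}.\tag{3.15}$$
From (3.8) and $S=\ell\rho^2\ge\rho^2$ we get, for $k=1,\dots,6$,
$$\int_{\mathbb R}\mathcal E(y)|u|^{k-1}dy\le Cp(n)e^{-g/4}\rho^{-k}.\tag{3.16}$$

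Now apply Lemma 3.4 in (3.14), using $|\phi|\le1$, $K'\ge0$ and $Su_0^2\le C\ell$. This gives
$$|M-M_0e^Q|\le C\mathcal E\bar R+C\gamma e^{C\ell-c_\eta\ell\rho}+\gamma e^{CSy_0^2-c_\eta S}.$$
For $y_0$ small and $B$ large, the last two terms are at most $C\gamma e^{-c_\eta\ell\rho}$. By (3.16),
$$\int_{|y|\le y_0}|M-M_0e^Q|\frac{dy}{|u|}\le Cp(n)e^{-g/4}\Big(\frac\zeta{\eta\rho}+\eta g\Big)+C\gamma\rho e^{-c_\eta\ell\rho}.\tag{3.17}$$
This is negligible by (3.9) and (3.10).

*Step 4: inversion.* We claim that
$$P_\lambda-P^0_\lambda\le\pm\frac1{2\pi}\int_{|y|\le y_0}(M-M_0)\frac{dy}u+\text{a negligible quantity}.\tag{3.18}$$
Let $f(x)=e^{-u_0x}\mathbb I(\pm x\ge0)$, so that $\hat f(y)=\int f(x)e^{-iyx}dx=\pm1/u$. Then $P_\lambda$ is the integral of $f$ against the positive measure $e^{u_0x}\mathbb P(Z_\lambda\in dx,\Omega_2)$, whose characteristic function is $M(u_0+iy)$. The same holds for $P^0_\lambda$ and $M_0$.

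(a) *Suppose $\theta\le\sqrt\varepsilon$.* We use Selberg's majorant (see Vaaler, 1985). The indicator of any bounded interval has a continuous integrable majorant whose Fourier transform vanishes outside $[-y_0,y_0]$, and whose integral exceeds the length of the interval by $2\pi/y_0$.

The function $f$ is a probability mixture of such indicators. So it has a majorant $f^+$ with the same Fourier support and with $|\hat f^+-\hat f|\le2\pi/y_0$. Apply Parseval's formula to $f^+$ and $M$, and to $f$ and $M_0$. The remainder in (3.18) is then at most
$$\frac1{y_0}\Big(\int_{|y|\le y_0}|M|\,dy+\int_{\mathbb R}|M_0|\,dy\Big).$$
Since $|u|\le2y_0$ in the first integral, the contribution of $M-M_0e^Q$ is at most twice (3.17). By (3.11), (3.15) and (3.16), the rest is at most $Cp(n)e^{-g/4}/(y_0\rho)$. In the present case $\gamma\ge1/2$, so (3.9) gives $1/\rho\le6g/A$. The remainder is therefore negligible.

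(b) *Suppose $\theta>\sqrt\varepsilon$.* We have $\operatorname{Re}D(u)\ge D(u_0)\in[1/2,2]$ and
$$|\operatorname{Im}D(u)|\ge|y|\Big(1-\lambda\int e^{-\lambda u_0x}(1-x)\,q(dx)\Big)\ge(\theta-C\varepsilon)|y|\ge\theta|y|/2.$$
Hence $|\psi_i(u)|\le\psi_i(u_0)(1+\theta^2y^2/16)^{-1/2}$ for $i=0,1$. Put
$$\Delta(y)=(1+\theta^2y^2/16)^{-n\theta/4}.$$
On $\Omega_2$ we have $K\ge n\theta/2$, so (3.13) gives $|M(u)|\le M(u_0)\Delta\le\Delta$. Also $|M_0|\le\Delta$. We show that
$$|M-M_0|\le Cn\gamma(1+|y|)^2\Delta(y).\tag{3.19}$$

This is clear if $\gamma\ge1/n$, so let $\gamma<1/n$. The sequence in which all jumps are flagged then lies in $\Omega_2$ and contributes $\psi_1^n$ to (3.13). The other sequences contribute at most $n\tilde\gamma(u_0)\Delta\le2n\gamma\Delta$ in modulus.

Write $M_0=\chi^n$, where $\chi=\exp\{(s\theta/n)h_\theta\}$. On our line, $s\theta/n=1+O(\gamma)$, $h_1=O(|u|)$ and $h_\theta=h_1+O(\gamma|u|^2)$. Together with (3.3), these show that both $\chi$ and $\psi_1$ equal $e^{h_1}+O(\gamma(1+|y|)^2)$. Both have modulus at most $(1+\theta^2y^2/16)^{-1/2}$. The inequality $|\psi_1^n-\chi^n|\le n|\psi_1-\chi|\max(|\psi_1|,|\chi|)^{n-1}$ now proves (3.19).

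Both transforms are integrable, so Parseval's formula applies directly to $f$. By (3.19), the remainder in (3.18) is at most
$$\frac1{y_0}\int_{|y|>y_0}|M-M_0|\,dy\le\frac{Cn\gamma}{y_0\theta^3}\,e^{-cy_0^2n\theta^3}\le\frac{C\gamma\ell}{y_0\varepsilon^4}\,e^{-cy_0^2\ell/\sqrt\varepsilon}.$$
For $\varepsilon_0$ small this is at most $\eta\,p(n)\gamma\varepsilon^2$, by (3.8). It is negligible because $\varepsilon\le1/\rho$. This proves (3.18).

*Step 5: cancellation between the tails.* By (3.17) and (3.18), it remains to show that
$$\sum_{\lambda\in\{a,b\}}\pm\int_{|y|\le y_0}M_0(e^Q-1)\frac{dy}u$$
is negligible. By (3.15) and (3.16), each term is $O(p(n)e^{-g/4}\zeta)$. If $\theta^2\le\ell\varepsilon$, this suffices by (3.9).

Otherwise, replace $e^Q-1$ by $Q$. The error is $O(p(n)e^{-g/4}\zeta^2)$, which is negligible by (3.9). By (3.11) and $s^{-1/2}\le\varepsilon$,
$$\big|M_0-e^{-\kappa s-s\theta^2y^2/2}\big|\le C\big(\varepsilon s\theta^2y^2+s\theta^3|y|^3\big)e^{-\kappa s-s\theta^2y^2/4}\le C\varepsilon\mathcal E(y).$$
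The function $Q/u$ is a quadratic form in $(u_0,y)$, whose coefficients are $O(\gamma S)$ and do not depend on $\lambda$. Replace $M_0$ by $e^{-\kappa s-s\theta^2y^2/2}$, and replace $u_0$ in this form by $\pm1/\rho$. By (3.16) the total error is $O(p(n)e^{-g/4}\varepsilon\zeta)$. This is negligible since $\varepsilon\zeta\le\zeta/\rho$.

After these replacements, the substitution $y\mapsto-y$ shows that the integrals for $\lambda=a$ and $\lambda=b$ are equal. They enter with opposite signs and cancel. ∎

We can now prove the main result.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1)$ and $\alpha\in(0,1/4]$, there is a procedure that satisfies (2.1) and, for every $\nu$,*
$$\mu\mathbb ET\le\theta V+(1-\theta)\min\left\{V,\ \frac{C\log\alpha^{-1}}{\varepsilon},\ \frac{C\log^2\alpha^{-1}}{\theta^2}\right\}.$$

**Proof.** Before observing the process, draw $n\in\{\lfloor V\rfloor,\lceil V\rceil\}$ at random with mean $V$. Then $\mathbb Ep(n)=\bar p(V)=\alpha$. Note that $1.3\le z^2\le2\log\alpha^{-1}$.

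If $\varepsilon\le\varepsilon_0$, Corollary 3.1 gives $1\le n\varepsilon^2\le C\log\alpha^{-1}$. Use procedure (3.5), and average Theorems 3.1 and 3.2 over $n$.

If $\varepsilon>\varepsilon_0$, use procedure (3.2). Its cost is $V$. By Corollary 3.1, $V$ is now at most an absolute multiple of $\log\alpha^{-1}$. For large $C$, the minimum in the statement therefore equals $V$. ∎

## 4. Worst case lower bounds for $\mathbb ET$

We now consider arbitrary procedures, randomized or not. Part (i) below is proved with a nearly flat conjugate prior. Part (ii) is the continuous time analogue of a bound of Dagum et al. (2000); a similar perturbation appears in Niemiro (2019, Remark 4.2).

**Theorem 4.1.** *Let $(T,\hat\mu)$ satisfy (2.1).*

(i) *For every $\vartheta\in(0,1]$, the supremum of $\mu\mathbb ET$ over the processes with all jumps equal to $\vartheta$ is at least $\vartheta V$. These processes have $\theta=\vartheta$.*

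(ii) *For every $\nu$,*
$$\mu\mathbb ET\ge\frac{(1-\alpha)(1-\varepsilon)}{2\varepsilon}\log\frac{1-\alpha}\alpha.$$

**Proof.** (i) Write $X=\vartheta N$, where $N$ is a Poisson process of intensity $\mu/\vartheta$. By Wald's identity, $\mu\mathbb ET=\vartheta\,\mathbb EN(T)$. Let $v=\sup_\mu\mathbb EN(T)$, which we may assume finite.

Give the intensity a gamma prior with shape $s>0$ and rate $1$. Its posterior at time $T$ is gamma with shape $s'=s+N(T)$ and rate $1+T$. The estimate is accurate only if the intensity lies in an interval determined by the data, whose endpoints have ratio $b/a$. Among such intervals, $(as',bs')$ is the most probable for $G_{s'}$, because it corresponds to an upper level set of the density of $\log G_{s'}$. Hence, under the joint law,
$$\alpha\ge\mathbb E\,p\big(s+N(T)\big).$$
Convexity gives $p(s+k)\ge p(k)-(1-p(s))$ for all $k\ge0$. Since $\bar p$ is convex and decreasing, Jensen's inequality yields
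$$\alpha+1-p(s)\ge\mathbb E\,\bar p(N(T))\ge\bar p(v).$$
Letting $s\to0$, we obtain $v\ge V$.

(ii) Let $E=\{|\hat\mu-\mu|<\mu\varepsilon\}$. Add to $X$ an independent Poisson process with unit jumps and intensity $\beta=2\varepsilon\mu/(1-\varepsilon)$. The growth rate becomes $\mu(1+\varepsilon)/(1-\varepsilon)$, so an estimate that is accurate for $X$ is inaccurate for the new process. If no added jump occurs by time $T$, the procedure returns the same estimate for both. By Jensen's inequality and $\mathbb P(E)\ge1-\alpha$,
$$\alpha\ge\mathbb E[e^{-\beta T};E]\ge(1-\alpha)\exp\{-\beta\,\mathbb ET/(1-\alpha)\}.$$
Rearranging gives the claim. ∎

Part (i) with $\vartheta=1$ shows that the procedure of Theorem 3.3 is exactly minimax. For fixed $\alpha$, the same procedure is within an additive constant, independent of $\varepsilon$, of the minimax cost on each class $\{\theta=\vartheta\}$. This holds even against procedures that are told $\vartheta$, since the proof of (i) uses (2.1) only within that class. Part (ii), with $\theta\to0$, shows that the term $\varepsilon^{-1}\log\alpha^{-1}$ in (1.1) has the right order for $\varepsilon\le1/2$.

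**Remark 4.1.** Theorem 4.1(i) bounds a supremum over intensities, whereas the smaller lower bound of Niemiro (2019) holds at every intensity. We do not claim optimality at each individual process.

**Remark 4.2.** The absolute constants in Section 3.2 have not been evaluated, and the proof does not aim at practical values. The factor $\theta^{-2}\log^2\alpha^{-1}$ in the regret is not claimed to be the best possible.
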